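\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bG}{\boldsymbol{G}}
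\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}

\begin{document}

\title{Sharp Worst-Case Rates for Quasi-Newton Acceleration of Regular MM Algorithms, with Application to Distance Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Majorization-minimization (MM) algorithms can be slow, and distance majorization becomes slower as its penalty constant grows. A common remedy is the quasi-Newton scheme of Zhou, Alexander, and Lange, which reuses the last $q$ secant pairs. We determine how much this scheme is guaranteed to gain. We consider MM algorithms that are smooth near a nondegenerate minimum and have local rate at most $1-1/\kappa$. The scheme is run with two simple safeguards and with inner products weighted by the Hessian of the surrogate; for Euclidean projection by distance majorization the weight has no effect. When $\kappa\ge q(q+1)(q+2)$, we find the worst-case asymptotic rate exactly. As $\kappa\to\infty$, the guaranteed speedup per evaluation of the MM map tends to $q+1+\sqrt2\cot\frac{\pi}{2q+2}$. For all $q$ and all $\kappa\ge8$, the worst-case number of iterations per digit is of order $\kappa/\min\{q,\kappa^{1/3}\}$. Hence no choice of $q$ improves on the order $\kappa^{2/3}$, and the order $\kappa^{1/2}$ of momentum methods is out of reach. Without the weight, no speedup can be guaranteed over this class of algorithms.
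\end{abstract}

%% ----------------------------------------------------------------------
\section{Introduction}

Many problems in statistics and applied mathematics call for the point nearest to $\by\in\Real^p$ in an intersection of closed convex sets $C_1,\ldots,C_m$. The distance majorization method of Chi, Zhou, and Lange \cite{CZL} replaces the constraints by penalties and minimizes
\begin{equation}\label{eq:penalty}
f_\mu(\bx)=\frac12\|\bx-\by\|^2+\frac{\mu}{2}\sum_{i=1}^m\gamma_i\dist(\bx,C_i)^2,
\end{equation}
where the positive weights $\gamma_i$ sum to one. The majorization-minimization (MM) principle leads to the algorithm map
\begin{equation}\label{eq:dm}
\psi(\bx)=\frac{1}{1+\mu}\,\by+\frac{\mu}{1+\mu}\sum_{i=1}^m\gamma_iP_{C_i}(\bx),
\end{equation}
which involves only the projections $P_{C_i}$ onto the individual sets. Its contraction constant is $1-1/\kappa$ with $\kappa=1+\mu$. Accuracy requires a large $\mu$, so the method depends on acceleration.

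The accelerator used in \cite{CZL} is the quasi-Newton scheme of Zhou, Alexander, and Lange \cite{ZAL}, which is also the engine of the ancestry estimation program ADMIXTURE \cite{ANL}. The scheme evaluates $\psi$ twice per iteration and stores a sliding window of $q$ secant pairs. The experiments in \cite{CZL} take $q=2$ or $q=5$. The authors report large savings, and they warn that a long window can be counterproductive. These observations raise three questions. What does a window of $q$ secants guarantee? At what point do further secants stop helping? Can the scheme reduce the cost per digit from order $\kappa$ to order $\kappa^{1/2}$, as Nesterov's method does \cite{Nesterov}?

We answer these questions in the sense of worst-case asymptotic rates. Our results concern MM algorithms that are smooth near a nondegenerate minimum and have local rate at most $1-1/\kappa$. The scheme is equipped with a descent test and a rule for discarding nearly dependent secants. Its inner products are weighted by the Hessian of the surrogate, which for the map (\ref{eq:dm}) is a multiple of the identity and cancels. For $\kappa\ge q(q+1)(q+2)$ the worst-case rate is the root of an explicit scalar equation, and for fixed $q$ it equals
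\[
1-\frac{2}{\kappa}\Big(q+1+\sqrt2\cot\frac{\pi}{2q+2}\Big)+o\Big(\frac1\kappa\Big).
\]
Thus each additional secant adds about $1.9$ to the guaranteed speedup per evaluation of $\psi$. This growth stops when $q$ reaches the order $\kappa^{1/3}$. From there on the worst-case cost per digit has order $\kappa^{2/3}$, however long the window. We also show that the weight cannot be omitted for general MM algorithms.

We proceed as follows. Section~\ref{sec:scheme} describes the scheme, states the main theorem, and places it among results on related methods. Section~\ref{sec:examples} presents the examples that supply the lower bounds. Section~\ref{sec:convergence} proves the matching upper bounds and applies them to distance majorization. The discussion lists the questions that remain, and the Appendix constructs a polynomial on which the exact rate depends.

%% ----------------------------------------------------------------------
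\section{The MM Principle and Quasi-Newton Acceleration}\label{sec:scheme}

An MM algorithm for an objective $f$ employs surrogates $g(\cdot\mid\bx)\ge f$ with $g(\bx\mid\bx)=f(\bx)$. Its algorithm map $\psi$ sends $\bx$ to a minimizer of $g(\cdot\mid\bx)$, and therefore $f(\psi(\bx))\le f(\bx)$. We assume that $g(\cdot\mid\bx)$ has a positive definite Hessian $\bG(\bx)$ at $\bx$. We call the algorithm \emph{regular} at a fixed point $\bx_*$ if
\begin{itemize}
\item[(i)] $f$ is twice continuously differentiable near $\bx_*$, with $\nabla f(\bx_*)=\bzero$ and $d^2f(\bx_*)$ positive definite, and $\bG$ is continuous at $\bx_*$;
\item[(ii)] $\psi$ has a Lipschitz differential near $\bx_*$, whose value at $\bx_*$ is $\bM=\bI-\bG(\bx_*)^{-1}d^2f(\bx_*)$.
\end{itemize}
The formula in (ii) is the standard one for smooth MM algorithms \cite{Lange}. Majorization forces $\bG(\bx_*)\succeq d^2f(\bx_*)$, so the eigenvalues of $\bM$ lie in $[0,1)$. The largest is the \emph{local rate}. Throughout, $\tau\in(0,1)$ is an upper bound on the local rate and $\kappa=1/(1-\tau)$.

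The secant pair attached to a point $\bx_j$ is
\[
\bu_j=\psi(\bx_j)-\bx_j,\qquad \bv_j=\psi(\psi(\bx_j))-\psi(\bx_j).
\]
At iteration $n$ the window consists of the pairs with $n-q<j\le n$. If these form the columns of $\bU$ and $\bV$, then the quasi-Newton proposal is
\begin{equation}\label{eq:qn}
\widetilde\bx=\psi(\bx_n)+\bV\ba,\qquad\text{where}\quad
\bU^t\bG(\bx_n)(\bU-\bV)\,\ba=\bU^t\bG(\bx_n)\bu_n .
\end{equation}
When $\bG(\bx_n)$ is a multiple of $\bI$, this is the update of \cite{ZAL}. Algorithm~\ref{alg:qn} adds two safeguards.

\begin{algorithm}[t]
\caption{Quasi-Newton acceleration with $q$ secants}\label{alg:qn}
\begin{algorithmic}[1]
\State Given $\eta\in(0,1)$, a point $\bx_0$, and optionally earlier points $\bx_{-1},\ldots,\bx_{1-q}$.
\For{$n=0,1,2,\ldots$}
\State Compute $\bu_n$ and $\bv_n$. Stop if $\bu_n=\bzero$.
\State Let $\bU$ and $\bV$ be empty.
\For{$j=n,n-1,\ldots,n-q+1$, as far as pairs are available}
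\State Append $\bu_j$ to $\bU$ and $\bv_j$ to $\bV$ if $\dist(\bu_j,\operatorname{range}\bU)>\frac{\eta}{n+1}\|\bu_j\|$.
\EndFor
\If{the system (\ref{eq:qn}) is nonsingular and $f(\widetilde\bx)\le f(\psi(\bx_n))$}
\State $\bx_{n+1}\leftarrow\widetilde\bx$
\Else
\State $\bx_{n+1}\leftarrow\psi(\psi(\bx_n))$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

There are three natural ways to begin. An \emph{empty start} supplies only $\bx_0$. An \emph{MM start} fills the window by ordinary steps, so that $\bx_{j+1}=\psi(\bx_j)$ for $j<0$. A \emph{free start} allows any points $\bx_{1-q},\ldots,\bx_0$. Fix $\eta$ and one of these conventions, and define the worst-case rate
\[
R_q(\tau)=\sup\ \limsup_{n\to\infty}\|\bx_n-\bx_*\|^{1/n}.
\]
The supremum extends over all MM algorithms, in any dimension, that are regular at a point $\bx_*$ with local rate at most $\tau$, and over all runs of Algorithm~\ref{alg:qn} that converge to $\bx_*$. A run that stops is continued as a constant sequence. Let
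\[
c_k=\cos\frac{2\pi k}{q+1},\qquad k=0,\ldots,q.
\]

\begin{theorem}\label{thm:main}
The following statements hold for every $\eta\in(0,1)$ and each of the three starts.
\begin{itemize}
\item[(a)] If $\kappa\ge q(q+1)(q+2)$, then $R_q(\tau)$ is the unique solution $\rho\in(\max\{0,c_1\},\tau)$ of
\begin{equation}\label{eq:rate}
\kappa\Big(1-\frac{\rho}{\tau}\Big)=\sum_{k=1}^q\big(\sqrt{\rho}+\sqrt{\rho-c_k}\,\big)^2 .
\end{equation}
For fixed $q$,
\begin{equation}\label{eq:speedup}
\lim_{\tau\to1}\frac{\log R_q(\tau)}{2\log\tau}=q+1+\sqrt2\cot\frac{\pi}{2q+2}.
\end{equation}
\item[(b)] For all $q\ge1$ and $\kappa\ge8$,
\[
\frac{\min\{q+1,\kappa^{1/3}\}}{\kappa}\ \le\ 1-R_q(\tau)\ \le\ 15\,\frac{\min\{q+1,\kappa^{1/3}\}}{\kappa}.
\]
\item[(c)] The limit $R_\infty(\tau)=\lim_{q\to\infty}R_q(\tau)$ exists, and
\[
\lim_{\tau\to1}\kappa^{2/3}\,[1-R_\infty(\tau)]=\Big(6+\frac{3\pi}{\sqrt2}\Big)^{2/3}\approx5.43 .
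\]
\end{itemize}
\end{theorem}

Because an iteration evaluates $\psi$ twice, the ratio in (\ref{eq:speedup}) is the speedup per evaluation. It does not count linear algebra or evaluations of $f$.

The proof revolves around linear maps. Suppose $\psi(\bx)=\bM\bx$ with $\bM$ symmetric and its spectrum in $[0,\tau]$. We always write
\[
\bA=\bI-\bM,\qquad \bK=\bA^{-1},\qquad \|\bx\|_{\bA}^2=\bx^t\bA\bx,
\]
and take $f(\bx)=\frac12\|\bx\|^2_{\bA}$ and $\bG=\bI$. Here $\bu_n=-\bA\bx_n$ and $\bV=\bM\bU$. The system (\ref{eq:qn}) is solvable, and every solution gives the same vector $\bd_n=\bU\ba$, namely the minimizer of $\|\bx_n+\bd\|_{\bA}$ over the range $S_n$ of $\bU$. By the \emph{plain scheme} we mean the iteration that keeps the whole window and accepts every proposal. It satisfies
\begin{equation}\label{eq:galerkin}
\bx_{n+1}=\bM(\bx_n+\bd_n),\qquad \bd_n\in S_n,\qquad \bs_n:=\bu_n-\bA\bd_n\perp S_n .
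\end{equation}
In particular $\bu_{n+1}=\bM\bs_n$. Since $\bu_n\in S_n$, we have
\begin{equation}\label{eq:accept}
\|\bx_{n+1}\|_{\bA}\le\tau\|\bx_n+\bu_n\|_{\bA}=\tau\|\bM\bx_n\|_{\bA},
\end{equation}
so these proposals always pass the descent test.

Both the lower and the upper bounds are expressed through the function
\[
H_\rho(c)=\min_{0<t\le\tau}\frac{\rho/t-c}{1-t}
=\min_{0<t\le\tau}\Big[\frac{\rho}{t}+\frac{\rho-c}{1-t}\Big],\qquad \rho>0,\quad -1\le c\le1 .
\]
Put $c_*=\rho\,[1-(\kappa-1)^{-2}]$. The minimizer is $t=\sqrt\rho/(\sqrt\rho+\sqrt{\rho-c})$ if $c\le c_*$ and $t=\tau$ otherwise. Hence
\begin{equation}\label{eq:H}
H_\rho(c)=\begin{cases}\big(\sqrt\rho+\sqrt{\rho-c}\,\big)^2 & c\le c_*,\\[2pt]
\kappa\,(\rho/\tau-c) & c\ge c_*.\end{cases}
\end{equation}
The sum $\sum_{k=0}^qH_\rho(c_k)$ is continuous and strictly increasing in $\rho$, and it is positive at $\rho=\tau$. As $\rho\downarrow0$, the value $H_\rho(c)$ tends to $-\kappa c$ for $c>0$ and to $-c$ for $c\le0$. Since $\sum_kc_k=0$, the sum is negative for small $\rho$. Thus there is exactly one $\rho_q\in(0,\tau)$ with
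\begin{equation}\label{eq:rhoq}
\sum_{k=0}^qH_{\rho_q}(c_k)=0 .
\end{equation}
For the same reasons, exactly one $\rho_\infty\in(0,\tau)$ satisfies $\int_0^\pi H_{\rho_\infty}(\cos\theta)\,d\theta=0$. When $\kappa\ge2$ and $\rho=\rho_q$, the choice $t=\frac12$ and equation (\ref{eq:rhoq}) give
\begin{equation}\label{eq:crude}
H_\rho(c)\le4-2c,\qquad
\kappa\Big(1-\frac{\rho}{\tau}\Big)=\sum_{k=1}^qH_\rho(c_k)\le4q+2,\qquad
1-\rho\le\frac{4q+3}{\kappa}.
\end{equation}

\subsection{Related Acceleration Schemes}

By (\ref{eq:galerkin}), the subspace step of the plain scheme does at least as well as an exact line search. The classical bound for steepest descent then gives the rate $\tau(\kappa-1)/(\kappa+1)\approx1-3/\kappa$. This is a speedup of $3/2$ per evaluation, whatever the value of $q$. We know of no earlier rate for the scheme that improves with $q$. Agarwal and Xu \cite{AX} propose a Broyden variant of it and prove local convergence. Other accelerators for MM algorithms appear in \cite{VR,HV}, and rates for MM subspace algorithms in \cite{CP}.

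More is known about Anderson acceleration, whose secants join successive iterates. When all such secants are retained, multisecant methods achieve Chebyshev-type rates on quadratics \cite{Scieur}. For a finite window, Toth and Kelley \cite{TK} show that the rate is no worse than that of the underlying contraction if the coefficients stay bounded. Evans et al.\ \cite{EPRX} bound the improvement by a gain observed during the run. De Sterck and He \cite{DH} analyze versions with fixed coefficients, and Garner, Lerman, and Zhang \cite{GLZ} obtain an improved convergence factor for symmetric iterations. These results concern different algorithms and do not determine $R_q(\tau)$.

Our proofs borrow several ideas. Replacing a subspace search by the orthogonality relations that it creates is a device of de Klerk, Glineur, and Taylor \cite{KGT} and of Drori and Taylor \cite{DT}. Testing a rate by an exponentially weighted inequality in the frequency domain is standard in control theory \cite{BLR}. The link between one-sided polynomial approximation, Hermite interpolation, and quadrature is classical \cite{BD}. Finally, the cycles of the next section generalize the familiar zigzag of steepest descent \cite{Akaike}.

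%% ----------------------------------------------------------------------
\section{Examples of Slow Acceleration}\label{sec:examples}

\subsection*{Cycles in Dimension $q+1$}

When the dimension exceeds the length of the window by one, the orthogonality in (\ref{eq:galerkin}) leaves a single direction for the next residual. The plain scheme can then be solved in closed form.

\begin{proposition}\label{prop:cycle}
Let $\bM$ be symmetric of order $q+1$ with spectrum in $(0,\tau]$. Let $\be_j$, with $j$ taken modulo $q+1$, be an orthonormal basis such that $\be_{j+1}^t\bK\be_j\ne0$ for all $j$. Suppose that
\[
\spn\{\bu_0,\ldots,\bu_{-j}\}=\bM^{1/2}\spn\{\be_0,\ldots,\be_{-j}\},\qquad 0\le j<q .
\]
Then the plain scheme has $\bu_n=\beta_n\bM^{1/2}\be_n$ for all $n\ge0$, where $\beta_0\neq0$ and
\begin{equation}\label{eq:ratio}
\frac{\beta_{n+1}}{\beta_n}=\frac{\be_{n+1}^t\bK\be_n}{\be_{n+1}^t\bK\bM^{-1}\be_{n+1}} .
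\end{equation}
\end{proposition}

\begin{proof}
Assume the claim up to index $n$. Then $S_n=\bM^{1/2}\spn\{\be_n,\ldots,\be_{n-q+1}\}$, and its orthogonal complement is spanned by $\bM^{-1/2}\be_{n+1}$. Hence $\bs_n=\beta_{n+1}\bM^{-1/2}\be_{n+1}$ for some scalar $\beta_{n+1}$, and $\bu_{n+1}=\beta_{n+1}\bM^{1/2}\be_{n+1}$. The vector $\bd_n=\bK(\bu_n-\bs_n)$ lies in $S_n$ and is therefore orthogonal to $\bM^{-1/2}\be_{n+1}$. This is equation (\ref{eq:ratio}).
\end{proof}

Now let $t_k$ be the minimizer in the definition of $H_{\rho_q}(c_k)$. Then $t_0=\tau$ and $t_k=t_{q+1-k}$, so there is a real symmetric circulant matrix $\bM$ with eigenvalue $t_k$ on the $k$th Fourier vector. We call it the \emph{extremal matrix}. In the standard basis, equation (\ref{eq:rhoq}) shows that the ratio (\ref{eq:ratio}) equals
\[
\sum_{k=0}^q\frac{c_k}{1-t_k}\bigg/\sum_{k=0}^q\frac{1}{t_k(1-t_k)}=\rho_q .
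\]
From the free start $\bx_j=-\bK\bM^{1/2}\be_j$, $1-q\le j\le0$, the plain scheme therefore converges at rate exactly $\rho_q$.

\subsection*{Reaching the Slow Cycle from a Single Point}

One might suspect that this cycle is an artifact of the free start. However, an arbitrarily small perturbation of the Hessian away from the solution leads the algorithm into it.

\begin{proposition}\label{prop:lower}
For every $q\ge1$ and $\tau,\eta\in(0,1)$, there is an infinitely differentiable, strongly convex function $f$ on $\Real^{q+1}$ with the following properties. It satisfies $d^2f\preceq\bI$ and is quadratic near its minimizer $\bzero$. The MM algorithm $\psi(\bx)=\bx-\nabla f(\bx)$, for which $\bG=\bI$, has local rate $\tau$. Under each of the three starts, some run of Algorithm~\ref{alg:qn} satisfies $\|\bx_n\|^{1/n}\to\rho_q$. In particular, $R_q(\tau)\ge\rho_q$.
\end{proposition}

\begin{proof}
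Let $\bM$ be the extremal matrix. For $q=1$ the window holds no earlier pairs, and $f=\frac12\|\cdot\|^2_{\bA}$ suffices. Assume $q\ge2$. We will arrange that each early iteration solves a shifted quadratic problem exactly, with the shift determining the next secant.

We first choose the directions of the secants. Put $\bh_j=\bM^{1/2}\be_j$ for $1-q\le j\le0$. The negative integers split into $q-1$ chains $j,\,j-(q-1),\,j-2(q-1),\ldots$ beginning at $j=-1,\ldots,1-q$. Let $\lambda_1,\ldots,\lambda_r$ be the distinct eigenvalues of $\bK$ other than $\kappa$. Define the vectors along each chain by applying $\bK-\lambda_1\bI,\ldots,\bK-\lambda_r\bI$ in turn, and after that by repeating the last vector. Since $\bK\bone=\kappa\bone$, every $\bh_j$ has a nonzero inner product with $\bone$. By construction,
\begin{equation}\label{eq:chain}
\bK\bh_j\in\spn\{\bh_j,\bh_{j-q+1}\}\quad\text{for all }j\le-1,
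\end{equation}
and $\bK\bh_j=\kappa\bh_j$ for all but finitely many $j$. Call the remaining negative indices exceptional.

At iteration $n\le N$ the new secant will point along $\bh_{n-N}$. Up to scaling of columns, there are finitely many windows whose newest index is exceptional, and finitely many windows on the extremal cycle. Fix $N$ so large that each exceptional window consists of pairs computed at iterations $n\ge0$, and that in all of these windows the threshold $\eta/(n+1)$ discards only exactly dependent columns.

For small $\epsilon>0$ define
\[
\bx_N=-\epsilon^N\bK\bh_0,\qquad \bx_n=\bx_{n+1}-\epsilon^n\bK\bh_{n-N}\quad(0\le n<N).
\]
Put $\bb_n=\bA\bx_{n+1}$ for $n<N$ and $\bb_N=\bzero$. Let $\chi$ be a smooth function that equals $0$ for $\|\bz\|\le1$ and $1$ for $\|\bz\|\ge2$, and set
\[
f(\bz)=\frac12\|\bz\|^2_{\bA}-\sum_{n=0}^{N-1}\chi\big(\epsilon^{-n-1/2}\bz\big)\,(\bb_n-\bb_{n+1})^t\bz .
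\]
Because $\bb_n-\bb_{n+1}=O(\epsilon^{n+1})$, we have $d^2f=\bA+O(\epsilon^{1/2})$ uniformly. The spectrum of $\bA$ lies in $(0,1)$, so for small $\epsilon$ the function $f$ is strongly convex with $d^2f\preceq\bI$. Consequently $\psi$ is the MM map for the surrogate $f(\bx)+\nabla f(\bx)^t(\bz-\bx)+\frac12\|\bz-\bx\|^2$. The sum defining $f$ telescopes, and
\[
\psi(\bz)=\bM\bz+\bb_n\qquad\text{when}\quad 2\epsilon^{n+1/2}<\|\bz\|<\epsilon^{n-1/2}.
\]
The upper restriction is absent for $n=0$, and the lower one is absent for $n=N$.

Since $\bM$ is invertible, both $\bx_n$ and $\bM\bx_n+\bb_n$ have norm of exact order $\epsilon^n$. For small $\epsilon$ they lie in the $n$th region, and so $\bu_n=\epsilon^n\bh_{n-N}$ and $\bv_n=\bM\bu_n$ for $0\le n\le N$. For an MM start or a free start, take $\bx_{-j}=\bx_1+\bM^{-j}(\bx_0-\bx_1)$. These points form an MM orbit in the outermost region, so their pairs also obey $\bv=\bM\bu$.

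Let $n<N$. By (\ref{eq:chain}) and the choice of $N$, the retained columns span a space containing $\bK\bu_n$. Hence $\bU\ba=\bK\bu_n$, and the proposal is
\[
\bx_n+\bu_n+\bM\bK\bu_n=\bx_n+\bK\bu_n=\bx_{n+1}.
\]
It is accepted for small $\epsilon$, because $f(\bx_{n+1})=O(\epsilon^{2n+2})$ while $f(\psi(\bx_n))$ has exact order $\epsilon^{2n}$. At iteration $N$ the window has the directions $\bh_{1-q},\ldots,\bh_0$ of the extremal cycle. By (\ref{eq:accept}), all later proposals are accepted, and all later points have norm $O(\epsilon^N)$ and lie where $\psi(\bz)=\bM\bz$. Proposition~\ref{prop:cycle} completes the proof.
\end{proof}

\subsection*{Projection onto an Intersection of Subspaces}

The symmetric linear examples all occur in distance majorization. Take $\by=\bzero$ and $\mu=\kappa-1$. Given $\bM$, let $\bT=\bM/\tau$ and $\bB=(\bT-\bT^2)^{1/2}$. The two matrices
\[
\begin{pmatrix}\bT&\pm\bB\\ \pm\bB&\bI-\bT\end{pmatrix}
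\]
are orthogonal projections. For their ranges $C_1$ and $C_2$ and equal weights, the map (\ref{eq:dm}) is block diagonal with first block $\bM$. Thus two subspaces of $\Real^{2q+2}$ and a free start force the rate $\rho_q$ on the plain scheme. With unequal weights there is no need to double the dimension, since $\bT$ is a convex combination of orthogonal projections.

Almost the same slowness occurs for such a problem under an MM start. Let $\bL$ be the Laplacian of the path with vertices $0,-1,\ldots,-q$, and define $\bM$ by
\[
\bM^{-1}=\tau^{-1}\bI+\bL/\sqrt2 .
\]
Choose the MM start with $\bu_0=\bM^{1/2}\be_0$, so that $\bu_{-j}=\bM^{1/2}\bM^{-j}\be_0$. The span condition of Proposition~\ref{prop:cycle} holds in the standard basis because $\bM^{-1}$ is tridiagonal and irreducible. If $\bL^+$ denotes the pseudoinverse, then as $\mu\to\infty$
\[
\bK=\bI+\big(\mu^{-1}\bI+\bL/\sqrt2\big)^{-1}=\frac{\mu}{q+1}\bone\bone^t+\bI+\sqrt2\,\bL^++O(\mu^{-1}).
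\]
Also $\bK\bM^{-1}=\bK+\bM^{-1}$. The average of the logarithms of the ratios (\ref{eq:ratio}) over one cycle is therefore
\[
-\frac1\mu\Big[2(q+1)+\frac{\operatorname{tr}\bL}{\sqrt2}+\frac{1}{\sqrt2}\sum_{n=0}^q(\be_{n+1}-\be_n)^t\bL^+(\be_{n+1}-\be_n)\Big]+O(\mu^{-2}).
\]
Here $\operatorname{tr}\bL=2q$. The terms of the sum are effective resistances in the path; $q$ of them equal $1$ and the other equals $q$. The speedup per evaluation on this problem thus tends to
\begin{equation}\label{eq:path}
q+1+\sqrt2\,q .
\end{equation}
Since $\cot\frac{\pi}{2q+2}\ge\frac{2q}{\pi}$, this is less than $1.28$ times the guarantee (\ref{eq:speedup}); see Table~\ref{tab:speedup}. The basis in Proposition~\ref{prop:cycle} comes from Gram--Schmidt orthogonalization and varies continuously with the starting point. Hence an open set of starting points in $\Real^{q+1}$ gives nearly the same rate.

\begin{table}[ht]
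\caption{Limiting speedups per evaluation of the MM map as $\kappa\to\infty$.}\label{tab:speedup}
\begin{center}
\begin{tabular}{lrrrrr}
\hline\noalign{\smallskip}
Number of secants $q$ & 1 & 2 & 3 & 5 & 10\\
\noalign{\smallskip}\hline\noalign{\smallskip}
Exact worst case (\ref{eq:speedup}) & 3.41 & 5.45 & 7.41 & 11.28 & 20.84\\
Subspaces with an MM start (\ref{eq:path}) & 3.41 & 5.83 & 8.24 & 13.07 & 25.14\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
\end{table}

\subsection*{Unweighted Inner Products}

Our last example explains the presence of $\bG(\bx_n)$ in (\ref{eq:qn}).

\begin{proposition}\label{prop:unweighted}
Let $\tau\ge\frac12$. If $\bG(\bx_n)$ is replaced by $\bI$ in (\ref{eq:qn}), then for every $q$ the worst-case rate of Algorithm~\ref{alg:qn} with an empty start equals $\tau$.
\end{proposition}

\begin{proof}
Regularity and the descent test give
\begin{equation}\label{eq:geometric}
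f(\bx_{n+1})-f(\bx_*)\le f(\psi(\bx_n))-f(\bx_*)\le[\tau^2+o(1)]\,[f(\bx_n)-f(\bx_*)],
\end{equation}
so the rate is at most $\tau$. Conversely, given $\rho\in(0,\tau)$, let $a=\kappa(1+\rho/\tau)$ and
\[
\bM=\begin{pmatrix}1-1/a&-\rho\\ 1/a&0\end{pmatrix}.
\]
Its eigenvalues are $\tau$ and $\rho(1-\tau)/(\tau+\rho)\in(0,\tau)$. Choose a positive definite $\bG$ whose inner product makes the two eigenvectors orthogonal. Then $\psi(\bx)=\bM\bx$ is the MM map for $f(\bz)=\frac12\bz^t\bG(\bI-\bM)\bz$ and the surrogate $f(\bz)+\frac12(\bz-\bx)^t\bG\bM(\bz-\bx)$.

Choose $\bx_0$ with $\bu_0=(1,0)^t$. The unweighted system has solution $a$, and the residual at the proposal is $\bM(0,1)^t=-\rho\bu_0$. Thus the proposal is $-\rho\bx_0$. The point $\bx_0$ is not an eigenvector. If $\bG$ gives the eigenvector for $\tau$ a sufficiently large norm, then $f(\bM\bx_0)>\rho^2f(\bx_0)$, and the proposal is accepted. The new secant is parallel to the old one, which is discarded, and the calculation repeats. Hence $\bx_n=(-\rho)^n\bx_0$.
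\end{proof}

%% ----------------------------------------------------------------------
\section{Convergence Analysis}\label{sec:convergence}

We turn to upper bounds. Call a number $\rho>0$ \emph{$q$-admissible} if there are real numbers $\alpha_1,\ldots,\alpha_q$ such that
\begin{equation}\label{eq:admissible}
\sum_{j=1}^q\alpha_j\cos j\theta\ \le\ H_\rho(\cos\theta)\qquad\text{for all }\theta .
\end{equation}
The left side has no constant term. A number that is admissible for one window is admissible for every longer window. For linear maps, admissibility yields a bound at every iteration.

\begin{proposition}\label{prop:linear}
Let $\bM$ be symmetric with spectrum in $[0,\tau]$, and let $\rho$ be $q$-admissible. Suppose that (\ref{eq:galerkin}) holds for $0\le n\le N$, where $\bu_n=-\bA\bx_n$ and $S_n$ is any subspace containing $\bu_j$ for $\max\{0,n-q+1\}\le j\le n$. Then
\[
\|\bx_{N+1}\|_{\bA}\le2\rho^N\|\bx_0\|_{\bA}.
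\]
\end{proposition}

\begin{proof}
The case $N=0$ follows from (\ref{eq:accept}), so let $N\ge1$. For $n\ge1$ the vector $\bs_n$ is orthogonal to $\bd_n=\bK(\bM\bs_{n-1}-\bs_n)$. It is also orthogonal to $\bu_{n-j+1}=\bM\bs_{n-j}$ for $1\le j\le\min\{q,n\}$. Thus
\begin{equation}\label{eq:orth}
\bs_n^t\bK\bs_n=\bs_n^t\bK\bM\bs_{n-1},\qquad \bs_n^t\bM\bs_{n-j}=0 .
\end{equation}
For a finitely supported sequence $(\bw_n)_{n\in\mathbb Z}$ consider the quadratic form
\[
W=\sum_n\bw_n^t\Big[\rho\bK\bw_n-\bK\bM\bw_{n-1}-\sum_{j=1}^q\alpha_j\bM\bw_{n-j}\Big].
\]
Expand the $\bw_n$ in an orthonormal eigenbasis of $\bM$. By Parseval's identity, a coordinate $(w_n)$ with eigenvalue $t$ contributes
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\Big[\frac{\rho-t\cos\theta}{1-t}-t\sum_{j=1}^q\alpha_j\cos j\theta\Big]\,\Big|\sum_nw_ne^{in\theta}\Big|^2d\theta .
\]
The bracket equals $\rho$ when $t=0$, and it is nonnegative by (\ref{eq:admissible}) when $0<t\le\tau$. Hence $W\ge0$.

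Now take $\bw_n=\rho^{-n}\bs_n$ for $0\le n<N$, take $\bw_N=\frac12\rho^{-N}\bs_N$, and let all other terms vanish. By (\ref{eq:orth}), only the summands with $n=0$ and $n=N$ survive, and
\[
0\le W=\rho\,\bs_0^t\bK\bs_0+\Big(\frac14-\frac12\Big)\rho^{1-2N}\bs_N^t\bK\bs_N .
\]
Finally, $\bs_n^t\bK\bs_n=\|\bx_n+\bd_n\|^2_{\bA}$ lies between $\|\bx_{n+1}\|^2_{\bA}$ and $\|\bx_n\|^2_{\bA}$.
\end{proof}

The same rate holds for nonlinear maps. No assumption on the conditioning of the secants is needed, because the orthogonality relations keep them independent unless the error drops abruptly.

\begin{proposition}\label{prop:nonlinear}
If $\rho$ is $q$-admissible, then $R_q(\tau)\le\rho$.
\end{proposition}

\begin{proof}
Consider a run that converges to $\bx_*$ without stopping. By (\ref{eq:geometric}), which holds with or without the weight, $\|\bx_n-\bx_*\|=O(\sigma^n)$ for some $\sigma<1$. The Lipschitz condition on $d\psi$ then gives $\|\bv_n-\bM\bu_n\|=O(\sigma^n\|\bu_n\|)$. Let $\bU_n$ and $\bV_n$ hold the pairs retained at iteration $n$. After the columns of $\bU_n$ are normalized, its singular values are at most $\sqrt q$, and their product is at least $[\eta/(n+1)]^q$. Its pseudoinverse is therefore $O(n^q)$, and
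\begin{equation}\label{eq:E}
\bV_n=(\bM+\bE_n)\bU_n\qquad\text{with}\quad\bE_n\to\bzero .
\end{equation}
We need just one other property of the discarding rule. If the newest $k$ columns of the window, suitably scaled, converge along a subsequence to linearly independent vectors, then they are eventually all retained. Both properties survive an affine change of variables, and so does the update (\ref{eq:qn}). We may therefore assume that $\bx_*=\bzero$, $f(\bzero)=0$, and $\bG(\bzero)=\bI$. Then $\bM$ is symmetric and $d^2f(\bzero)=\bA$.

The numbers $\epsilon_n=\sqrt{2f(\bx_n)}$ are nonincreasing and asymptotic to $\|\bx_n\|_{\bA}$. We claim that for each fixed $N$
\begin{equation}\label{eq:block}
\limsup_{n\to\infty}\frac{\epsilon_{n+N+1}}{\epsilon_n}\le2\rho^N .
\end{equation}
Assume that the limit superior is positive, and pass to a subsequence of indices $n$ that attains it. After further extraction, $\bx_{n+j}/\epsilon_n$ tends to a vector $\bz_j$ for $0\le j\le N+1$, and the range of $\bU_{n+j}$ tends to a subspace $S_j$ for $0\le j\le N$. Monotonicity of $\epsilon_n$ shows that no $\bz_j$ vanishes. Moreover $\bu_{n+j}/\epsilon_n$ tends to $\br_j=-\bA\bz_j$, which belongs to $S_j$.

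By (\ref{eq:E}), the matrix of the system (\ref{eq:qn}) is $\bU_n^t\bG(\bx_n)(\bA-\bE_n)\bU_n$. It is nonsingular for large $n$ because $\bG(\bx_n)(\bA-\bE_n)$ tends to the positive definite matrix $\bA$. Write the system at iteration $n+j$ in convergent orthonormal bases of the ranges. We find that $\bU_{n+j}\ba/\epsilon_n$ tends to the unique $\bd_j\in S_j$ for which $\bs_j=\br_j-\bA\bd_j$ is orthogonal to $S_j$. The scaled proposal tends to $\bM(\bz_j+\bd_j)$. The inequality $f(\bx_{n+j+1})\le f(\psi(\bx_{n+j}))$ gives $\|\bM\bz_j\|_{\bA}\ge\|\bz_{j+1}\|_{\bA}>0$. As in (\ref{eq:accept}),
\[
\|\bM(\bz_j+\bd_j)\|_{\bA}\le\tau\|\bM\bz_j\|_{\bA}<\|\bM\bz_j\|_{\bA}.
\]
The proposal is thus eventually accepted. It follows that $\bz_{j+1}=\bM(\bz_j+\bd_j)$ and $\br_{j+1}=\bM\bs_j$.

We next show by induction on $j\le N$ that the vectors $\br_i$ with $\max\{0,j-q+1\}\le i\le j$ are linearly independent and lie in $S_j$. This is true for $j=0$. If it is true for $j<N$, then $\bs_j$ is orthogonal to all of these vectors. On the other hand $\bs_j^t\br_{j+1}=\bs_j^t\bM\bs_j>0$, because $\bM$ is positive semidefinite and $\bM\bs_j\ne\bzero$. Hence $\br_{j+1}$ lies outside their span. The vectors for index $j+1$ are therefore independent, the corresponding columns are eventually retained, and their limits lie in $S_{j+1}$.

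Proposition~\ref{prop:linear} now applies to the $\bz_j$ and proves (\ref{eq:block}). Consequently $\limsup_n\epsilon_n^{1/n}\le(2\rho^N)^{1/(N+1)}$, and we let $N$ tend to $\infty$.
\end{proof}

Summing (\ref{eq:admissible}) over the angles $2\pi k/(q+1)$ shows that no number below $\rho_q$ is $q$-admissible. The next result, proved in the Appendix, says that for large $\kappa$ this is the only obstruction.

\begin{proposition}\label{prop:minorant}
Suppose $\kappa\ge q(q+1)(q+2)$, and take $\rho=\rho_q$. Then $c_k<c_*$ for $1\le k\le q$, and $\rho_q$ is $q$-admissible.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Propositions~\ref{prop:lower}, \ref{prop:nonlinear}, and \ref{prop:minorant} give $R_q(\tau)=\rho_q$. By (\ref{eq:H}), equation (\ref{eq:rhoq}) takes the form (\ref{eq:rate}). The solution is unique because the two sides move in opposite directions as $\rho$ increases. As $\tau\to1$, the bound (\ref{eq:crude}) shows that $\rho_q\to1$, and the right side of (\ref{eq:rate}) tends to
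\[
\sum_{k=1}^q\Big(2-c_k+2\sqrt2\sin\frac{\pi k}{q+1}\Big)=2q+1+2\sqrt2\cot\frac{\pi}{2q+2}.
\]
The identity $\kappa(1-\rho)=1+\tau\kappa(1-\rho/\tau)$ now yields (\ref{eq:speedup}).

(b) Put $\nu=\min\{q+1,\kappa^{1/3}\}$, and let $r\ge1$ be the largest integer with $r\le q$ and $r(r+1)(r+2)\le\kappa$. If $r<q$, then $(r+2)^3>\kappa$. In all cases $r+1\ge\frac23\nu$. The number $\rho_r$ is $q$-admissible, so $R_q(\tau)\le\rho_r$. The right side of (\ref{eq:rate}), with $r$ in place of $q$, is at least $2r\rho+1$. Rearrangement gives
\[
\frac1{\rho_r}\ge\frac1{\tau^2}+\frac{2r}{\kappa\tau}\ge1+\frac{2(r+1)}{\kappa}\ge1+\frac{4\nu}{3\kappa}.
\]
Since $\nu/\kappa\le\frac14$, we conclude that $1-\rho_r\ge\nu/\kappa$.

For the other inequality it suffices to bound $1-\rho_q$. By (\ref{eq:crude}) it is at most $4(q+1)/\kappa$. Next let $\delta=1-\rho_q/\tau\in(0,1)$. At least $(q+1)\sqrt\delta/(2\pi)$ of the angles $2\pi k/(q+1)$ lie within $\sqrt\delta$ of a multiple of $2\pi$. At these angles $H_{\rho_q}(c_k)\le\kappa(1-\delta-c_k)\le-\kappa\delta/2$. By (\ref{eq:crude}), the remaining terms of (\ref{eq:rhoq}) total at most $4(q+1)$. Hence $\kappa\delta^{3/2}\le16\pi$, and $1-\rho_q\le\delta+1/\kappa\le15\kappa^{-2/3}$.

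(c) If $\rho<\rho_\infty$, then the Riemann sum $\frac1{q+1}\sum_kH_\rho(c_k)$ is negative for large $q$, and so $R_q(\tau)\ge\rho_q>\rho$. If $\rho>\rho_\infty$, then $H_\rho(\cos\theta)$ has a positive mean $2\epsilon$. Approximate this function within $\epsilon$ by a cosine polynomial and delete the constant term, which is at least $\epsilon$. The result satisfies (\ref{eq:admissible}), so $R_q(\tau)\le\rho$ for large $q$. Thus $R_\infty(\tau)=\rho_\infty$.

Now let $\delta=1-\rho_\infty$, which has exact order $\kappa^{-2/3}$ by (b). Split the integral $\int_0^\pi H_{\rho_\infty}(\cos\theta)\,d\theta=0$ at $\theta_*=\arccos c_*\sim\sqrt{2\delta}$. By (\ref{eq:H}) and bounded convergence, the part beyond $\theta_*$ tends to
\[
\int_0^\pi\Big(1+\sqrt2\sin\frac\theta2\Big)^2d\theta=2\pi+4\sqrt2 .
\]
On $[0,\theta_*]$ the integrand is $\kappa[\theta^2/2-\delta+o(\delta)]$ uniformly, so this part is asymptotic to $-\frac{2\sqrt2}{3}\kappa\delta^{3/2}$. Therefore $\kappa\delta^{3/2}\to6+3\pi/\sqrt2$.
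\end{proof}

For a symmetric linear map, the proof also bounds every iterate of the plain scheme. By Proposition~\ref{prop:linear}, $\|\bx_{n+1}\|_{\bA}\le2\rho^n\|\bx_0\|_{\bA}$ in any dimension and from any start. One may take $\rho=\rho_q$ when $\kappa\ge q(q+1)(q+2)$, and $\rho=1-\min\{q+1,\kappa^{1/3}\}/\kappa$ when $\kappa\ge8$.

We close this section by returning to the projection problem. Polyhedra, Euclidean balls, and the cone of positive semidefinite matrices are semialgebraic. The following result therefore covers isotone regression and projection onto the doubly nonnegative matrices, two of the test problems in \cite{CZL}.

\begin{corollary}
Let $C_1,\ldots,C_m$ be nonempty closed convex semialgebraic sets, fix $\mu>0$, and put $\tau=\mu/(1+\mu)$. Every run of Algorithm~\ref{alg:qn} for the map (\ref{eq:dm}) converges to the minimizer $\bx_*$ of (\ref{eq:penalty}). For almost every $\by$, every run satisfies $\limsup_n\|\bx_n-\bx_*\|^{1/n}\le R_q(\tau)$, where $R_q(\tau)$ is described by Theorem~\ref{thm:main} with $\kappa=1+\mu$.
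\end{corollary}

\begin{proof}
The function $f_\mu$ is $1$-strongly convex, its gradient is $\kappa$-Lipschitz, and $\psi(\bx)=\bx-\nabla f_\mu(\bx)/\kappa$. Such a gradient step multiplies $f_\mu-f_\mu(\bx_*)$ by at most $\tau$, so the descent test forces convergence. The projections are semialgebraic maps and hence are twice continuously differentiable outside a closed null set $Z$ \cite{BCR}. Stationarity gives
\[
\by=\bx_*+\mu\sum_{i=1}^m\gamma_i[\bx_*-P_{C_i}(\bx_*)].
\]
The right side is a Lipschitz function of $\bx_*$ and maps $Z$ to a null set. For all other $\by$, the algorithm is regular at $\bx_*$ with $\bG=\kappa\bI$ and local rate at most $\tau$.
\end{proof}

%% ----------------------------------------------------------------------
\section{Discussion}

Theorem~\ref{thm:main} supports the use of a few secants. On a regular problem with large $\kappa$, the weighted scheme with two secants asymptotically saves a factor of more than five in evaluations of the MM map, and with five secants it saves a factor of more than eleven. It needs no knowledge of $\kappa$ to do so. The theorem also shows the limits of the method. With $q$ fixed, the worst-case cost per digit of distance majorization still grows linearly in $\mu$. Beyond about $\mu^{1/3}$ secants, the guarantee improves by at most a constant factor. For very large penalties, the worst case favors Nesterov's acceleration, which later work on distance penalties has adopted \cite{KZL}. When the Hessian of the surrogate is far from a multiple of the identity, Proposition~\ref{prop:unweighted} argues for including it in the inner products. This is cheap for surrogates that separate the parameters.

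Two gaps remain in the worst-case theory. First, for finite $q$ with $q(q+1)(q+2)>\kappa\ge8$, we have determined $1-R_q(\tau)$ only up to a constant factor. In particular, we do not know whether $R_q(\tau)$ is monotone in $q$. Second, the examples that attain $\rho_q$ use either a free start or a slightly nonlinear map. For linear maps with an MM start, our example (\ref{eq:path}) does not exactly match the guarantee when $q\ge2$, and we have not established the $\kappa^{2/3}$ barrier in that setting.

Our analysis assumes exact arithmetic and a fixed penalty constant. It does not cover solutions at which a projection fails to be smooth. Typical problems in high dimension may also behave better than the worst case, and it would be valuable to learn by how much.

%% ----------------------------------------------------------------------
\section*{Appendix}
\subsection*{Construction of the polynomial minorant}

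We prove Proposition~\ref{prop:minorant}. Write $\rho=\rho_q$ and $H=H_\rho$. By the \emph{mean} of a polynomial $\phi$ we understand the average of $\phi(\cos\theta)$ over a period. We must find a polynomial $\phi$ of degree at most $q$ and mean zero with $\phi\le H$ on $[-1,1]$. We will repeatedly use the fact that the mean of a polynomial of degree less than $n$ equals its average over any $n$ equally spaced angles.

\paragraph{Position of the nodes.}
Since $\kappa\ge6$, we have $(\kappa-1)^{-2}\le1/\kappa$. The bound (\ref{eq:crude}) and the hypothesis on $\kappa$ give
\begin{equation}\label{eq:nodes}
c_*\ge1-\frac{4(q+1)}{\kappa}\ge1-\frac{4}{q(q+2)}>\cos\frac{\pi}{q}\ge c_1=\max_{1\le k\le q}c_k .
\end{equation}
The strict inequality is clear for $q=1$. For $q\ge2$ it follows from $1-\cos\frac\pi q=2\sin^2\frac{\pi}{2q}\ge4/q^2$.

\paragraph{The interpolant.}
Each point of $(-1,1)$ that appears in the list $c_0,\ldots,c_q$ appears twice. The point $c_0=1$ appears once, and $-1$ appears at most once. Let $\phi$ be the Hermite interpolant of $H$ on this list. Its degree is at most $q$, and its mean vanishes by (\ref{eq:rhoq}). Let $\phi_0$, of degree at most $q-1$, interpolate $H$ on $c_1,\ldots,c_q$. Using brackets for divided differences, put
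\[
\omega(c)=\prod_{k=1}^q(c-c_k),\qquad D(c)=H[c_1,\ldots,c_q,c].
\]
Then $\omega\ge0$ on $[-1,1]$, and
\begin{equation}\label{eq:newton}
H=\phi_0+D\,\omega,\qquad \phi=\phi_0+D(1)\,\omega .
\end{equation}
On $[-1,c_*]$ we have $H(c)=2\rho-c+2\sqrt{\rho(\rho-c)}$. This function is positive, and all of its derivatives of positive order are negative. Hence all divided differences of positive order with nodes in $[-1,c_*]$ are negative. In particular, $D$ is negative and decreasing on this interval.

\paragraph{Concavity near $1$.}
By (\ref{eq:newton}), $\phi_0\ge H>0$ on $[-1,c_*]$. The mean of $\phi_0$ is its average over the $q$ angles $(2k+1)\pi/q$, whose cosines lie in $[-1,c_*]$ by (\ref{eq:nodes}). Thus $\phi_0$ has positive mean. So does $\omega$, and because $\phi$ has mean zero we deduce that $D(1)<0$. In the Newton form
\[
\phi(c)=H(c_1)+\sum_{j=2}^qH[c_1,\ldots,c_j]\prod_{i<j}(c-c_i)+D(1)\,\omega(c),
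\]
every coefficient after the first is therefore negative. Each product is convex on $[c_1,1]$, so $\phi$ is concave there.

\paragraph{The slope at $1$.}
For any polynomial $\phi$ of degree at most $q$, the polynomial
\[
F(c)=\frac{\phi(c)-\phi(1)}{1-c}+(1+c)\,\phi'(c)
\]
has degree at most $q$ and mean zero. By linearity it is enough to check this when $\phi(\cos\theta)=\cos j\theta$ with $j\ge1$. The first term is then $-\big|\sum_{l=0}^{j-1}e^{il\theta}\big|^2$, with mean $-j$. The second is
\[
j\sin j\theta\,\cot\frac\theta2=j\Big(1+2\sum_{l=1}^{j-1}\cos l\theta+\cos j\theta\Big),
\]
with mean $j$. It follows that $\sum_{k=0}^qF(c_k)=0$. Since $F(1)=\phi'(1)$,
\[
-\phi'(1)=\sum_{k=1}^q\Big[\frac{\phi(c_k)-\phi(1)}{1-c_k}+(1+c_k)\,\phi'(c_k)\Big].
\]
For our interpolant, either $c_k=-1$ or $\phi'(c_k)=H'(c_k)<0$, so the second term in each bracket is nonpositive. By (\ref{eq:crude}), $\phi(c_k)\le6$ and $-\phi(1)\le4q+2$. The classical identity $\sum_{k=1}^q(1-c_k)^{-1}=q(q+2)/6$ now gives
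\[
-\phi'(1)\le\frac23\,q(q+2)^2\le q(q+1)(q+2)\le\kappa .
\]

\paragraph{Conclusion.}
For $c\in[c_*,1]$, concavity and the bound on the slope yield
\[
\phi(c)\le\phi(1)-\phi'(1)(1-c)\le H(1)+\kappa(1-c)=H(c).
\]
Because $\omega(c_*)>0$, this inequality at $c=c_*$ and (\ref{eq:newton}) imply $D(c_*)\ge D(1)$. For $c\in[-1,c_*]$ we then have $D(c)\ge D(c_*)\ge D(1)$, and so
\[
H(c)-\phi(c)=[D(c)-D(1)]\,\omega(c)\ge0 .
\]
This proves Proposition~\ref{prop:minorant}. \qed

%% ----------------------------------------------------------------------
\end{document}
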